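# A converse to backstepping for pure-feedback nonlinear systems: tracking forces global invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract:** Backstepping designs for pure-feedback systems assume that each equation can be inverted for its (virtual) control. We prove that tracking cannot do without this assumption. Consider a smooth plant with blocks of equal dimension, under a finiteness condition that every polynomial plant satisfies. All bounded references of a fixed, arbitrarily small bandwidth can be tracked asymptotically, with bounded state and input and an input rate of bounded power, if and only if every equation is a global diffeomorphism in its (virtual) control. Necessity holds even for open-loop control with complete preview and a free initial state. It follows from a formula for the largest trackable amplitude, valid without rank conditions for square control-affine systems whose formal relative degrees add up to the state dimension. The power bound cannot be weakened to an $L^p$ bound with $p<2$. For analytic systems whose state and input are algebraic over the output derivatives, tracking with all derivatives bounded is shown to be equivalent to flatness without singular points.

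## 1. Introduction

Backstepping [1] builds a controller for a triangular plant one equation at a time, using the next state as a virtual control. In a strict-feedback plant the virtual control enters affinely and can be written down. In a pure-feedback plant it is defined by an implicit equation, and something must be assumed about the map to be inverted. We call this map a *link*.

The neural design of Ge and Wang [2] and the approximation-free design of Bechlioulis and Rovithakis [3] keep the derivative of each scalar link away from zero. The dynamic backstepping method of Zhang and Qian [4] treats vector-valued links, and solves the implicit equations on line by turning the (virtual) controls into states. It assumes solvability, an invertible Jacobian and injectivity, and identifies cases in which the last two can be relaxed. Imposed globally, the three conditions say that a link is a diffeomorphism. One may suspect that they are needs of the method rather than of the problem. For other objectives this is so. Surjective links suffice for global controllability [5], and broad classes of plants with singular links can be stabilized [6][7].

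Less is known about tracking. Particular references can be followed exactly through singular points [8], and others approximately [9][10]. These results leave open whether a better controller could follow every reference. Such a controller might choose among several inverse branches, change branch at a singular point, chatter, or use preview. The closest necessity theorem is due to Grizzle, Di Benedetto and Lamnabhi-Lagarrigue [11]. For analytic single-input plants, they showed that a well-defined relative degree and minimum phase are necessary if an *analytic compensator* is to track an open set of references around the origin, and they gave multivariable analogues. Their theorem allows internal dynamics, but it restricts the controller and does not address global invertibility. Global linearization theorems [12], and the recent construction of global sections by Liu [13], start from rank conditions that hold everywhere.

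In this paper the rank condition and global invertibility are both conclusions, and the controller is arbitrary. Theorem 1 characterizes the pure-feedback plants that can track all band-limited references, for blocks of equal dimension and under a mild finiteness assumption. Theorem 2 gives the largest trackable amplitude for a wider class of square systems without internal dynamics. Above that amplitude a generic reference cannot be tracked. Theorem 3 treats analytic systems whose state and input are algebraic over the output derivatives, including polynomial systems with a rational flat parametrization [14]. Counterexamples show that the power bound, the finiteness assumption and the absence of internal dynamics cannot be dropped.

## 2. Basic tracking problem

We first describe the plants and the references. The pure-feedback plant is

$$\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n,\qquad x_{n+1}=u,\qquad y=x_1 \tag{1}$$

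where $x_i,u\in\mathbb R^m$, $x=(x_1,\dots,x_n)$, and each $f_i$ is $C^\infty$. The $i$-th link is the map $x_{i+1}\mapsto f_i(x_1,\dots,x_{i+1})$, and $G_i$ is its Jacobian. We say that the link is a diffeomorphism if it maps $\mathbb R^m$ diffeomorphically onto itself for every $(x_1,\dots,x_i)$.

Differentiating the output gives $y^{(k)}=\varphi_k(x_1,\dots,x_{k+1})$, where

$$\varphi_0=x_1,\qquad \varphi_k=\alpha_k(x_1,\dots,x_k)+G_1\cdots G_{k-1}\,f_k,\quad 1\le k\le n \tag{2}$$

with smooth $\alpha_k$. Put $\Phi^k=(\varphi_0,\dots,\varphi_k)$. Its Jacobian is block triangular, with diagonal blocks $I,G_1,\dots,G_1\cdots G_k$.

The main argument does not use triangularity. Consider the smooth system

$$\dot z=F(z)+B(z)v,\qquad y=h(z),\qquad v,y\in\mathbb R^m \tag{3}$$

on a connected manifold $X$ of dimension $N$. It has *full formal relative degree* if there are positive integers with $n_1+\dots+n_m=N$ such that $L_BL_F^kh_i\equiv0$ for $0\le k<n_i-1$. For a signal $r$ write

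$$jr=\big(r_i^{(k)}\big)_{1\le i\le m,\ 0\le k<n_i}\in\mathbb R^N,\qquad r^{\#}=\big(r_i^{(n_i)}\big)_{1\le i\le m}\in\mathbb R^m.$$

There are then smooth maps $\Phi$, $a$, $G$ such that every trajectory satisfies

$$jy=\Phi(z),\qquad y^{\#}=a(z)+G(z)v. \tag{4}$$

Nothing is assumed about the rank of $G$. A point is *regular* if $G$ is invertible there, and *singular* otherwise. At a regular point $D\Phi$ is invertible [15, Lemma 5.1.1]. The first $k$ equations of Eq. (1), completed by $\dot x_{k+1}=v$, have this form with $n_i=k+1$, $\Phi=\Phi^k$ and $G=G_1\cdots G_k$.

Fix any bandwidth $\Omega>0$. Let $\mathcal R(A)$ be the set of continuous $r:\mathbb R\to\mathbb R^m$ with $\sup|r|\le A$ and Fourier transform supported in $[-\Omega,\Omega]$. A *band-limited reference* is an element of some $\mathcal R(A)$. Such references are analytic and satisfy Bernstein's inequality $|r^{(k)}|\le A\Omega^k$ [16, Ch. 11]. Hence $\mathcal R(A)$ is compact and metrizable under locally uniform convergence, and this convergence carries over to every derivative.

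Let $\mathcal S$ be the space of $\mathbb R^m$-valued Schwartz functions with spectrum in $[-\Omega,\Omega]$, and put

$$\mathcal R_0(A)=\{r\in\mathcal S:\ \sup|r|<A\},\qquad J(A)=\{jr(0):\ r\in\mathcal R_0(A)\}.$$

Call $r\in\mathcal R(A)$ *rich* if every element of $\mathcal R(A)$ is a limit of shifts $r(\cdot+t_k)$ with $t_k\to\infty$.

**Lemma 1:**

(a) $\mathcal R_0(A)$ is dense in $\mathcal R(A)$.

(b) Any finite jet at a given time is attained by an element of $\mathcal S$ that depends linearly on the jet. The set $J(A)=AJ(1)$ is a bounded, open, convex neighborhood of $0$. Its closure contains $jr(t)$ for all $r\in\mathcal R(A)$ and all $t$.

(c) The rich references contain a dense $G_\delta$ subset of $\mathcal R(A)$.

(d) Let $\mathcal U$ be a nonempty, convex, open subset of $\mathcal R(A)$, and let $\mathcal V=\mathcal U\cap\mathcal R_0(A)$. Then $J_T=\{jr(T):r\in\mathcal V\}$ is open and convex. For each $A'<A$, it contains $J(A')$ when $T$ is large.

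*Proof.* Take a real Schwartz function $\chi$ with spectrum in $[-\Omega,\Omega]$ and $|\chi|\le\chi(0)=1$. For (a), approximate $r$ by $(1-\delta)r((1-\delta)t)\chi(\delta t)$. For (b), multiply a shift of $\chi$ by polynomials, which does not enlarge the spectrum. Small perturbations of this kind preserve $\mathcal R_0(A)$, so $J(A)$ is open. The other claims follow from convexity, Bernstein's inequality and (a).

Let $r,q\in\mathcal R_0(A)$ and $r_T=r+q(\cdot-T)$. Both terms decay, so $r_T\in\mathcal R_0(A)$ for large $T$, and

$$r_T\to r,\qquad r_T(\cdot+T)\to q\qquad(T\to\infty). \tag{5}$$

Thus, for any nonempty open set and any $k$, the references with a shift by some $T>k$ in that set form an open dense set. Baire's theorem gives (c).

In (d), convexity is clear and openness follows from (b). Choose finitely many $q_i\in\mathcal R_0(A)$ such that the convex hull of the points $jq_i(0)$ contains $\overline{J(A')}$ in its interior. Apply Eq. (5) to a fixed $r\in\mathcal V$ and to each $q_i$. For large $T$, the convex set $J_T$ contains points close to all the $jq_i(0)$, and therefore contains $J(A')$. ∎

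## 3. Converse backstepping theorem

A trajectory *tracks* $r$ if it is defined on $[0,\infty)$ and $y(t)-r(t)\to0$. Its initial state and input may be chosen with full knowledge of $r$. A necessary condition for such a trajectory to exist therefore binds every controller. A signal $v$ has *bounded power* if $\sup_{t\ge0}\int_t^{t+1}|v|^2<\infty$.

### 3.1 Main results

One assumption is used, for $k=n$ or for $k=n-1$.

**Assumption 1:** Some point has only finitely many preimages under $\Phi^k$ at which $G_1,\dots,G_k$ are all invertible.

By Bézout's theorem this holds for every polynomial plant. It holds if the links are proper maps, since Sard's theorem lets us choose the components of the point successively as regular values. By Eq. (2), it also holds if, for a single set point $c$, the equations $x_1=c$, $f_1=\dots=f_k=0$ have finitely many solutions $(x_1,\dots,x_{k+1})$.

**Theorem 1:** Consider the plant (1), and fix any $\Omega>0$.

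(i) Let Assumption 1 hold for $k=n$. Every band-limited reference is tracked by a trajectory with $x,u$ bounded, $u$ locally absolutely continuous and $\dot u$ of bounded power, if and only if all $n$ links are diffeomorphisms.

(ii) Let Assumption 1 hold for $k=n-1$. Every band-limited reference is tracked by a trajectory with $x,u$ bounded, if and only if the first $n-1$ links are diffeomorphisms and the convex hull of $f_n(x,\mathbb R^m)$ is $\mathbb R^m$ for every $x$.

When the condition in (i) or (ii) holds, the same kind of tracking is possible from every initial state, for every smooth reference whose derivatives of orders $0,\dots,n+1$ are bounded.

Part (i) is the setting of dynamic backstepping, where the control is itself a state. Part (ii) is the usual requirement that the state and input stay bounded.

For the system (3), a *regular section* over $J(A)$ is a smooth map $\psi:J(A)\to X$ with regular values and $\Phi\circ\psi=\mathrm{id}$. Define

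$$A^*=\sup\{A>0:\ \text{a regular section over }J(A)\text{ exists}\} \tag{6}$$

with $A^*=0$ if there is none. For a compact $K\subset X$ and $E>0$, a *$(K,E)$-trajectory* is one with $z(t)\in K$ and $\int_t^{t+1}|v|^2\le E$ for all $t\ge0$.

**Theorem 2:** Let the system (3) have full formal relative degree.

(i) If $A<A^*$, every $r\in\mathcal R(A)$ is the exact output of a trajectory with $z$ in a compact set and $v$ bounded.

(ii) If $A>A^*$, then for every $K$ and $E$ there is $\varepsilon>0$ such that

$$\limsup_{t\to\infty}|y(t)-r(t)|\ge\varepsilon$$

for every rich $r\in\mathcal R(A)$ and every $(K,E)$-trajectory.

(iii) Suppose that some point of $\mathbb R^N$ has only finitely many regular preimages under $\Phi$. Then $A^*=\infty$ if and only if $\Phi$ is a diffeomorphism onto $\mathbb R^N$ and $G$ is invertible everywhere.

The condition in (iii) says that the output $y$ linearizes the system globally by static feedback.

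### 3.2 Proof of Theorem 2

Steps 1–5 prove (ii). Suppose that for some $A,K,E$ no such $\varepsilon$ exists. We show that $A^*\ge A$. Call a $(K,E)$-trajectory with output exactly $r$ a *lift* of $r$.

**Step 1: Every $r\in\mathcal R(A)$ has a lift.** The states of $(K,E)$-trajectories are equicontinuous, by the Cauchy–Schwarz inequality. Their inputs are bounded in $L^2$ on each finite interval. Since Eq. (3) is affine in $v$, any sequence of them has a subsequence converging to a $(K,E)$-trajectory, locally uniformly in $z$ and weakly in $v$.

By hypothesis there are rich references $r_k$ and $(K,E)$-trajectories with $\limsup|y_k-r_k|<1/k$. Choose $t_k$ such that $|y_k-r_k|<1/k$ on $[t_k,\infty)$ and $r_k(\cdot+t_k)\to r$. A limit of the shifted trajectories is a lift of $r$.

**Step 2: A lower bound on $G$.** For each $\delta>0$ there is $\sigma(\delta)>0$ with the following property. For every lift of every $r\in\mathcal R(A)$, every $t\ge0$ and every unit vector $\nu$,

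$$\big|\nu^{\mathrm T}\big(r^{\#}(t)-a(z(t))\big)\big|\ge\delta\quad\Longrightarrow\quad\big|\nu^{\mathrm T}G(z(t))\big|\ge\sigma(\delta). \tag{7}$$

To see this, put $\phi(\tau)=\int_t^{t+\tau}(1+|v|)$. Then $\tau\le\phi(\tau)\le\tau+\sqrt{E\tau}$ for $\tau\le1$. There is $L>0$, independent of the lift, such that $r^{\#}-a(z)$ and $G(z)$ each change by at most $L\phi(\tau)$ on $[t,t+\tau]$. Choose $\tau_0\in(0,1]$ with $L(\tau_0+\sqrt{E\tau_0})\le\delta/2$, and take any $\sigma>|\nu^{\mathrm T}G(z(t))|$. By Eq. (4), for almost every $\tau\le\tau_0$,

$$\frac\delta2\le\big|\nu^{\mathrm T}G(z(t+\tau))\,v(t+\tau)\big|\le\big(\sigma+L\phi(\tau)\big)\,\phi'(\tau).$$

Multiply by $\phi'/(\sigma+L\phi)$ and integrate. This gives

$$\frac{\delta}{2L}\ln\Big(1+\frac{L\tau_0}{\sigma}\Big)\le\int_0^{\tau_0}(\phi')^2\le2+2E. \tag{8}$$

Hence $\sigma$ is bounded below, which proves Eq. (7).

**Step 3: One branch serves an open set of references.** The idea resembles that of a magic word in symbolic dynamics [17]. By Sard's theorem, $J(A)$ contains a regular value $p$ of $\Phi$. The set $\Phi^{-1}(p)\cap K$ is finite. So there are a ball $W$ around $p$ and local inverses $\beta_1,\dots,\beta_d$ of $\Phi$ on $W$ whose images cover $\Phi^{-1}(W)\cap K$.

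By Step 1, the nonempty open set $\{r\in\mathcal R(A):jr(0)\in W\}$ is the union of its $d$ subsets

$$\{r:\ r\text{ has a lift with }z(0)=\beta_i(jr(0))\}.$$

These subsets are relatively closed, by the compactness in Step 1. One of them, belonging to a branch $\beta$, therefore contains a nonempty open set $\mathcal U$.

Take $r\in\mathcal U\cap\mathcal R_0(A)$ and a unit vector $\nu$. By Lemma 1(b), for small $\delta>0$ there is $q\in\mathcal S$ with $jq(0)=0$, $q^{\#}(0)=\delta\nu$ and $r\pm q\in\mathcal U$. Both references have lifts starting at $\beta(jr(0))$, and one of them satisfies the premise of Eq. (7) at $t=0$. As $\nu$ is arbitrary, $\beta(jr(0))$ is regular. Shrink $\mathcal U$ around $r$ so that it is convex and all its initial points $\beta(jr(0))$ are regular. Put $\mathcal V=\mathcal U\cap\mathcal R_0(A)$.

For $r\in\mathcal U$, let $z_r:[0,T_r)\to X$ be the maximal solution, within the open set of regular points, of

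$$\dot z=F(z)+B(z)G(z)^{-1}\big(r^{\#}(t)-a(z)\big),\qquad z(0)=\beta(jr(0)). \tag{9}$$

By continuous dependence, $T_r$ is lower semicontinuous in $r$, and $z_r(t)$ is continuous in $r$ for $t<T_r$. A lift of $r$ from this initial point satisfies Eq. (9) while it is regular. It thus equals $z_r$ on $[0,T_r)$, and it is singular at $T_r$ if $T_r<\infty$.

**Step 4: $T_r=\infty$ for every $r\in\mathcal V$.** We will vary the top derivative of the reference while keeping the state fixed. A shrinking family of perturbations makes this possible up to the first singular time of the whole family.

Suppose that $r_0\in\mathcal V$ and $T=T_{r_0}<\infty$. Choose a linear family $q_c\in\mathcal S$, $c\in\mathbb R^N\times\mathbb R^m$, such that the matrix defined by

$$\Pi(t)c=\big(jq_c(t),\,q_c^{\#}(t)\big)$$

satisfies $\Pi(T)=I$. Take $t_0\in(0,T)$ such that $\Pi$ is invertible on $[t_0,T]$. Use the norm $\|(\xi,\eta)\|=\max(|\xi|,|\eta|)$, and let $\lambda$ bound the operator norm of $\dot\Pi\,\Pi^{-1}$ on $[t_0,T]$. Define

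$$C_t=\{c:\ \|\Pi(t)c\|\le\delta e^{-\lambda t}\},\qquad t_0\le t\le T. \tag{10}$$

By Gronwall's inequality, these compact sets decrease as $t$ increases. Take $\delta>0$ so small that $r_c=r_0+q_c\in\mathcal V$ and $T_{r_c}>t_0$ for all $c\in C_{t_0}$. The set

$$\{(c,t):\ t_0\le t\le T,\ c\in C_t,\ T_{r_c}\le t\}$$

is compact and contains $(0,T)$. Let $(c^*,t^*)$ minimize $t$ on it, so that $t^*>t_0$. For $t_0\le t<t^*$, every $c\in C_t$ has $T_{r_c}>t$. Since $c^*$ lies in all these $C_t$, we get $T_{r_{c^*}}=t^*$.

Fix $t\in[t_0,t^*)$ and consider the convex set

$$\{c\in C_t:\ jq_c(t)=jq_{c^*}(t)\}.$$

On this set, $z_{r_c}(t)$ is continuous in $c$ and takes values among the regular points of one fiber of $\Phi$. Those points are isolated, so $z_{r_c}(t)$ is constant and equals $z_{r_{c^*}}(t)$. On the same set, by Eq. (10), $r_c^{\#}(t)$ fills a ball of radius $\delta e^{-\lambda t}$. For every unit $\nu$, some $c$ in the set therefore satisfies the premise of Eq. (7) with threshold $\delta e^{-\lambda T}$. Hence

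$$\big|\nu^{\mathrm T}G(z_{r_{c^*}}(t))\big|\ge\sigma(\delta e^{-\lambda T})\qquad\text{for all unit }\nu\text{ and all }t\in[t_0,t^*).$$

By continuity, the lift of $r_{c^*}$ is regular at $t^*$. This contradicts $T_{r_{c^*}}=t^*$.

**Step 5: Construction of a section.** As in [13], we use endpoints of lifts. Fix $T>0$. The map $r\mapsto z_r(T)$ is continuous on $\mathcal V$ and has regular values. It is therefore constant on each convex set $\{r\in\mathcal V:jr(T)=\xi\}$, and so

$$z_r(T)=\psi_T(jr(T))$$

for a map $\psi_T:J_T\to X$ with $\Phi\circ\psi_T=\mathrm{id}$. This map is continuous by Lemma 1(b), and hence smooth by the inverse function theorem. By Lemma 1(d), we obtain a regular section over $J(A')$ for every $A'<A$. Thus $A^*\ge A$, and (ii) is proved.

**Step 6: Parts (i) and (iii).** If $A<A^*$, there is a regular section $\psi$ over a neighborhood of the compact set $\overline{J(A)}$. For $r\in\mathcal R(A)$, put

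$$z=\psi(jr),\qquad v=G(z)^{-1}\big(r^{\#}-a(z)\big).$$

Then $D\Phi(z)\dot z=D\Phi(z)(F+Bv)$, so this is a trajectory with output $r$. Its state stays in a compact set and its input is bounded. This proves (i).

For (iii), sufficiency is immediate. Suppose that $A^*=\infty$ and that $p$ has finitely many regular preimages. There are regular sections over $J(A_k)$, with $A_k\to\infty$, that all take the same value at $p$. Any two of them agree on their common convex domain, because the set where they agree is open and closed. Together they define a regular section $\psi:\mathbb R^N\to X$. Its image is open, since $\psi$ is a local diffeomorphism. The image is also closed, since it equals $\{z:\psi(\Phi(z))=z\}$. As $X$ is connected, $\psi$ is onto. Hence $\Phi$ is a diffeomorphism and every point is regular. ∎

### 3.3 Proof of Theorem 1

**Step 1: $\Phi^k$ is a diffeomorphism if and only if the first $k$ links are.** If the links are diffeomorphisms, Eq. (2) can be solved successively. Conversely, let $\Phi^k$ be a diffeomorphism. Then $G_1,\dots,G_k$ are invertible everywhere, and $\Phi^{k-1}$ is a surjective local diffeomorphism. For each $p$, the set

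$$(\Phi^{k-1})^{-1}(p)\times\mathbb R^m=(\Phi^k)^{-1}(\{p\}\times\mathbb R^m)$$

is connected. Its discrete first factor is thus a single point. So $\Phi^{k-1}$ is a diffeomorphism, and Eq. (2) shows that the $k$-th link is one too. Induction completes the claim.

**Step 2: Necessity.** In case (i), take $k=n$ and $v=\dot u$. In case (ii), take $k=n-1$ and $v=\dot x_n$, which is bounded when $x$ and $u$ are. For every $A$ a rich reference exists by Lemma 1(c), and it is tracked by a $(K,E)$-trajectory. Theorem 2(ii) gives $A^*=\infty$. By Theorem 2(iii) and Step 1, the first $k$ links are diffeomorphisms.

It remains to prove the convex hull condition in (ii). Given $x^0$ and $v^0\in\mathbb R^m$, choose $A$ and $r\in\mathcal R_0(A)$ with

$$jr(0)=\Phi(x^0),\qquad r^{\#}(0)=a(x^0)+G(x^0)v^0.$$

Some rich reference of $\mathcal R(A)$ is tracked with $|u|\le M$. As in Sec. 3.2, shifts of that trajectory converge to a lift of $r$. The lift must be the smooth curve $x=\Phi^{-1}(jr)$, for which $x(0)=x^0$ and $\dot x_n(0)=v^0$. For every $\nu$, the inequality

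$$\nu^{\mathrm T}\big(x_n(t)-x_n(0)\big)\le\int_0^t\max_{|u|\le M}\nu^{\mathrm T}f_n(x(\tau),u)\,\mathrm d\tau$$

passes to the limit. Divide by $t$ and let $t\to0$. It follows that $v^0$ lies in the convex hull of the compact set $f_n(x^0,\{|u|\le M\})$.

**Step 3: Sufficiency.** Let $e=y-r$. In case (i), the map $\Phi^n$ is a diffeomorphism and $G$ is invertible. A smooth law for $\dot u$ therefore imposes $(\mathrm d/\mathrm dt+1)^{n+1}e=0$ globally, with $x$, $u$ and $\dot u$ bounded.

In case (ii) we use extremal aiming [18]. Put $s=(\mathrm d/\mathrm dt+1)^{n-1}e$. While $|s|\le|s(0)|+1$, the signals $e,\dots,e^{(n-1)}$ have a fixed bound. Thus $x$ stays in a fixed compact set $K$, and

$$\dot s=b(t)+G(x)f_n(x,u),\qquad|b|\le\bar b$$

for a constant $\bar b$. By the hull condition and compactness, there is a finite set of inputs such that, for each $x\in K$ and unit $\nu$, one of them gives $\nu^{\mathrm T}G(x)f_n(x,u)\le-\bar b-2$.

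At a sampling time $t_k$, choose this input for $\nu=s(t_k)/|s(t_k)|$, with $\nu$ arbitrary if $s(t_k)=0$. Hold it for a time $\tau_k=\tau_1/k$. If $\tau_1$ is small, then for a constant $L$ independent of $\tau_1$,

$$|s(t)|^2\le|s(t_k)|^2-2(t-t_k)|s(t_k)|+L(t-t_k)^2,\qquad t_k\le t\le t_{k+1}.$$

Require also $L\sum\tau_k^2<1$. Then $|s|$ never reaches $|s(0)|+1$, the sequence $|s(t_k)|^2$ converges, and $\sum\tau_k|s(t_k)|<\infty$. Since $\sum\tau_k=\infty$, we get $s\to0$ and hence $e\to0$. ∎

## 4. Further discussion

### 4.1 Systems without a relative degree

Many flat systems have no vector relative degree. A converse theorem holds for them too, if the derivatives of the input are required to be bounded. Consider

$$\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathbb R^N,\ u\in\mathbb R^l,\ y\in\mathbb R^m \tag{11}$$

with $f$ and $h$ real analytic, and write $w=(x,u)$. In this subsection $jr=(r,\dot r,\dots,r^{(\kappa)})$ for a fixed integer $\kappa$. Lemma 1 applies to this jet without change.

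**Assumption 2:** For each coordinate $w_i$ there is a real polynomial $P_i(w_i,\xi)$, of positive degree in $w_i$, such that $P_i(w_i,jy)=0$ along every smooth trajectory.

This is algebraic observability [19] of the state and the input. It holds for every polynomial system with a rational or algebraic flat parametrization, whatever its singularities.

**Theorem 3:** Let Assumption 2 hold, and fix any $\Omega>0$. The following are equivalent.

(a) Every band-limited reference is tracked by a smooth trajectory on which $x$, $u$ and each derivative of $u$ are bounded.

(b) There is a $C^\infty$ map $\psi:\mathbb R^{(\kappa+1)m}\to\mathbb R^{N+l}$ such that the smooth trajectories of Eq. (11) are exactly the curves $w=\psi(jr)$, where $r$ is an arbitrary smooth signal and is the output.

*Proof.* Bernstein's inequality shows that (b) implies (a). Assume (a). Replace each $P_i$ by the product of its distinct irreducible factors. The resultant $\Delta_i(\xi)$ of $P_i$ and $\partial P_i/\partial w_i$ is then a nonzero polynomial. Let $Z$ be the zero set of $\prod\Delta_i$. Call $w$ a *root* over $\xi$ if $P_i(w_i,\xi)=0$ for all $i$. Off $Z$ there are finitely many roots, and locally they are analytic functions of $\xi$.

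**Step 1: Smooth roots do not branch.** Let $\xi(t)$ be analytic on an interval starting at $0$, with $\xi(0)\notin Z$. Let $w(t),\tilde w(t)$ be smooth roots over $\xi(t)$ with $w(0)=\tilde w(0)$. We claim that $w\equiv\tilde w$.

The resultant is a polynomial combination of $P_i$ and $\partial P_i/\partial w_i$. At a root it is therefore bounded by a multiple of $|\partial P_i/\partial w_i|$. If $\tilde w_i\ne w_i$, Taylor's formula bounds this derivative by a multiple of $|w_i-\tilde w_i|$. On each compact interval there is thus $c>0$ such that, at every $t$,

$$w_i=\tilde w_i\quad\text{or}\quad|w_i-\tilde w_i|\ge c\,|\Delta_i(\xi(t))|. \tag{12}$$

So the roots agree near $0$. If they agree on $[0,t_1]$ with $t_1>0$, their difference vanishes to infinite order at $t_1$, while $\Delta_i(\xi(t))$ vanishes at most to finite order. By Eq. (12), they agree beyond $t_1$. This proves the claim.

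**Step 2: A continuous parametrization.** Fix $A$ and track a rich reference of $\mathcal R(A)$. There are constants with $|w^{(k)}|\le M_k$ for all $k$. Call a smooth trajectory on $[0,\infty)$ with these bounds and output $r$ a lift of $r$. The lifts form a compact set for locally uniform convergence of all derivatives. Taking limits of shifts shows that every $r\in\mathcal R(A)$ has one.

Choose a small ball $W\subset J(A)\setminus Z$, over which the roots form finitely many continuous branches. The closed-cover argument of Sec. 3.2, Step 3, gives one branch $\beta$ and a nonempty convex open $\mathcal U\subset\mathcal R(A)$ such that each $r\in\mathcal U$ has $jr(0)\in W$ and a lift $w_r$ starting at $\beta(jr(0))$. This lift is unique by Step 1. By compactness, it and all its derivatives depend continuously on $r$.

Take $\mathcal V$ and $J_T$ as in Lemma 1(d), with $T>0$ and $J_T\supset J(A/2)$. If $\xi\notin Z$, then $w_r(T)$ takes finitely many values on the convex set $\{r\in\mathcal V:jr(T)=\xi\}$, and so is constant there. If $\xi\in Z$, add to two such references the same small element of $\mathcal S$, chosen to move the jet off $Z$, and pass to the limit. Hence

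$$w_r(T)=\psi(jr(T)),\qquad r\in\mathcal V$$

for a root $\psi$ that is continuous on $J_T$ and analytic off $Z$.

**Step 3: The map $\psi$ is smooth.** This step is an analogue, for curves of jets, of Boman's theorem [20]. Write $\xi=(\xi_0,\dots,\xi_\kappa)$, add higher variables $\xi_{\kappa+1},\xi_{\kappa+2},\dots$, and let $\mathcal D=\sum_i\xi_{i+1}\cdot\partial/\partial\xi_i$ be the total derivative. For a smooth function $g$ on $J_T\setminus Z$, the function $\mathcal D^kg$ is a polynomial of degree at most $k$ in the higher variables. Let $\mathcal A$ be the class of those $g$ for which all coefficients of all $\mathcal D^kg$, $k\ge0$, extend continuously to $J_T$.

The components of $\psi$ belong to $\mathcal A$. Indeed, if $jr(T)\notin Z$, then $w_r(t)=\psi(jr(t))$ for $t$ near $T$, because the roots are simple. So $\mathcal D^k\psi$, evaluated at the jet of $r$ at $T$, equals $w_r^{(k)}(T)$, which is continuous in $r$. By Lemma 1(b), $\mathcal D^k\psi$ extends continuously to a neighborhood of the $(\kappa+k)$-jet of any $r\in\mathcal V$ at $T$. Polynomial interpolation in the higher variables gives the same for its coefficients.

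Fix one output component, and let $\partial_i$ be the derivative with respect to that component of $\xi_i$. Then $\partial_i\mathcal D=\mathcal D\partial_i+\partial_{i-1}$, with $\partial_{-1}=0$. For $g\in\mathcal A$ and integers $b\ge1$, it follows that

$$\partial_{\kappa+b}\,\mathcal D^{k+b}g=\sum_{i=0}^{\min(k,\kappa)}\binom{k+b}{k-i}\,\mathcal D^{k-i}\partial_{\kappa-i}\,g. \tag{13}$$

The left side has continuously extendable coefficients, since $\xi_{\kappa+b}$ is a higher variable. The binomial coefficients are polynomials in $b$ of distinct degrees, all at most $k$. Equations (13) for $b=1,\dots,k+1$ can therefore be solved for each term $\mathcal D^{k-i}\partial_{\kappa-i}g$. As $k$ is arbitrary, $\mathcal A$ is closed under partial differentiation.

Thus all partial derivatives of $\psi$ extend continuously across $Z$. Almost every line parallel to a coordinate axis meets $Z$ in a finite set. Integration along these lines, followed by continuity, shows that $\psi$ is $C^\infty$ on $J_T$.

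Write $\psi=(\psi^x,\psi^u)$. The identities

$$\mathcal D\psi^x=f(\psi^x,\psi^u),\qquad h(\psi^x)=\xi_0 \tag{14}$$

hold for each $\xi\in J_T\setminus Z$ and an open set of $\xi_{\kappa+1}$. They are affine in $\xi_{\kappa+1}$ and continuous in $\xi$, so they hold on all of $J_T\times\mathbb R^m$.

**Step 4: Passage to the whole space.** Fix $p\notin Z$. Along a sequence $A\to\infty$, the maps constructed on $J(A/2)$ take the same value at $p$. They agree on their common domains, by Step 1 applied to segments from $p$. This defines a smooth root $\psi$ on the whole jet space. By Eq. (14), each curve $\psi(jr)$ is a trajectory with output $r$.

Finally, along any smooth trajectory $jy=\Theta(\omega)$, where $\omega=(x,u,\dots,u^{(\kappa)})$ and $\Theta$ is analytic. Every $\omega$ occurs on some local trajectory. Hence both $w$ and $\psi(\Theta(\omega))$ are roots over $\Theta(\omega)$, for all $\omega$. They agree at a point $\omega_0$ with $\Theta(\omega_0)=p$, obtained from a curve $\psi(jr)$ with $jr(0)=p$. Step 1, applied to segments from $\omega_0$, shows that they agree everywhere. So every smooth trajectory satisfies $w=\psi(jy)$. ∎

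Bounds on $x$ and $u$ alone would not suffice in (a), as $\dot x=u^3$, $y=x$ shows.

### 4.2 Sharpness of the power bound

The logarithm in Eq. (8) is a borderline effect. Identify $\mathbb R^2$ with $\mathbb C$ and consider

$$\dot x_1=u^2,\qquad x_1,u\in\mathbb C. \tag{15}$$

The link is polynomial and not injective. Nevertheless, for every $1\le p<2$, each band-limited reference is followed exactly with $u$ bounded and $\sup_t\int_t^{t+1}|\dot u|^p<\infty$.

Indeed, $\dot r=g_1+\mathrm ig_2$ is analytic, so it has a continuous square root $u$. Almost everywhere,

$$|\dot u|\le\Big|\frac{\mathrm d}{\mathrm dt}|g_1|^{1/2}\Big|+\Big|\frac{\mathrm d}{\mathrm dt}|g_2|^{1/2}\Big|.$$

Ghisi and Gobbino [21] proved that if a real function $g$ on a unit interval has a Lipschitz derivative, then the derivative of $|g|^{1/2}$ lies in weak $L^2$. Their bound depends only on $\sup|\dot g|$ and the Lipschitz constant. This gives the claim. The exponent $2$ in Theorems 1(i) and 2 is therefore the smallest possible.

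### 4.3 Infinite fibers and internal dynamics

Assumption 1 cannot be omitted. For $\dot x_1=u\sin u$, every bounded interval is covered by a branch of the link with nonvanishing derivative. Thus $A^*=\infty$, although the link is not injective. Parts (i) and (ii) of Theorem 2 still describe such plants.

The condition $n_1+\dots+n_m=N$ cannot be omitted either. Consider the scalar-output plant

$$\dot y=\eta+y^2v,\qquad\dot\eta=v. \tag{16}$$

Its gain $y^2$ vanishes whenever the output does. Yet every smooth bounded $r$ with $|\dot r|,|\ddot r|\le M$ is the exact output of a trajectory with bounded state and input.

To see this, solve $(r^2+\epsilon)\dot\eta=\dot r-\eta$ with $\epsilon>0$ and $\eta(0)=\dot r(0)$. Then $|\eta|\le M$, and $v=\dot\eta$ satisfies

$$(r^2+\epsilon)\dot v=\ddot r-(1+2r\dot r)v,\qquad v(0)=0.$$

Where $|r|\ge1/(4M)$, we have $|v|\le32M^3$. Elsewhere $|v|$ decreases whenever it exceeds $2M$. Thus $|v|\le\max(2M,32M^3)$ for all $\epsilon$, and a weak limit as $\epsilon\to0$ is the required trajectory.

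## 5. Illustrative examples

### 5.1 Example 1: The largest trackable amplitude

Consider the scalar-block plant

$$\dot x_1=x_1+x_2+\gamma x_2^3,\qquad\dot x_2=x_1x_2+u+u^3/7. \tag{17}$$

For $\gamma=1/5$ this is the benchmark used in [4]. For $\gamma\ge0$ both links are diffeomorphisms, and Theorem 1 gives tracking of all band-limited references.

Let $\gamma<0$. The first link is still onto, so its implicit equation always has a solution. Apply Theorem 2 with $v=\dot x_2$, which is bounded along a bounded trajectory exactly when $u$ is. The inequality $\dot r^2+\Omega^2r^2\le\Omega^2A^2$ [16, Ch. 11] is attained by sinusoids, so $J(A)$ is the ellipse $\xi_0^2+\xi_1^2/\Omega^2<A^2$.

A regular section solves $x_2+\gamma x_2^3=\xi_1-\xi_0$ on one monotone branch. The three branches have ranges $(-g_0,\infty)$, $(-g_0,g_0)$ and $(-\infty,g_0)$, where $g_0=2/(3\sqrt{3|\gamma|})$. On the ellipse, $\xi_1-\xi_0$ fills the symmetric interval of radius $A\sqrt{1+\Omega^2}$. Hence

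$$A^*=\frac{2}{3\sqrt{3|\gamma|(1+\Omega^2)}}. \tag{18}$$

The threshold stays finite however slow the references are.

### 5.2 Example 2: A link that is onto and nowhere singular

Remove from $\mathbb C$ the two rays $\pm1+\mathrm i[0,\infty)$. The remaining domain is simply connected, so it is the image of a diffeomorphism $\theta$ defined on $\mathbb R^2$. Consider

$$\dot x_1=\theta(u)^3-3\theta(u). \tag{19}$$

The Jacobian of the link is invertible everywhere, since the critical points $\pm1$ have been removed. The link is onto: the three roots of $\zeta^3-3\zeta=c$ sum to zero, so they cannot all have real part $\pm1$. Each value has at most three preimages, so Assumption 1 holds.

The link is not injective, because $\zeta=0$ and $\zeta=\sqrt3$ give the same value. By Theorem 1(i), some band-limited reference cannot be tracked with bounded $x_1,u$ and an input rate of bounded power. Thus the solvability and Jacobian assumptions of [4], even when they hold globally, cannot replace injectivity in this tracking problem.

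## 6. Conclusion

For pure-feedback plants with blocks of equal dimension and a finite regular fiber, the global invertibility assumed in dynamic backstepping is exactly what tracking of all band-limited references requires, when the state and input are bounded and the input rate has bounded power. Without the rate requirement, only the last link may be relaxed, to a convex hull condition. Preview, switching and chattering do not enlarge these classes. For square systems of full formal relative degree, the largest trackable amplitude is determined by the regular sections of the output-derivative map. For analytic, algebraically observable systems, tracking with all derivatives bounded forces flatness without singularities. Links with more inputs than outputs, and pure-feedback plants with inverse dynamics, are not covered. In those cases the fibers are no longer discrete, and the corresponding characterization remains open here.
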